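# The Steiner Formula for Continuous Planar h-Monotone Operators and Fubini's Theorem for Flat Foliations of Codimension Two

Claude

*Autonomous unpublished manuscript*

Let $T$ be a continuous h-monotone operator on an open subset of the plane. With no further regularity assumption, we prove that $\operatorname{div}T$ is a signed Radon measure, that almost every point has at most one preimage under $T$, and that areas obey the Steiner formula
$$|(T+sI)(E)|=|T(E)|+s\,(\operatorname{div}T)(E)+s^2|E|,\qquad s\ge 0,$$
for all relatively compact Borel sets $E$. It follows that every continuous foliation of an open subset of $\mathbb R^3$ by straight segments is absolutely continuous, and that the conditional densities on the leaves are polynomials of degree at most two. The same holds in $\mathbb R^N$ for continuous foliations with flat leaves of codimension two. Absolute continuity is known to fail for Borel families of disjoint segments. We also obtain, for planar operators, an inequality of Nikodym type with the best exponent and the best constant. The corresponding questions for operators on $\mathbb R^n$, $n\ge3$, are not settled here.

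*Keywords:* h-monotone operator, Steiner formula, foliation by segments, absolute continuity, Nikodym set

*2020 Mathematics Subject Classification:* 47H05, 28A50, 28A75, 53C12

## 1. Introduction

Let $D$ be a nonempty open subset of $\mathbb R^n$ and let $\eta\in(-1,1)$. An operator $T:D\to\mathbb R^n$ is *η-monotone* if
$$\langle Tx-Ty,x-y\rangle\ge\eta\,\|Tx-Ty\|\,\|x-y\|\quad\text{for all }x,y\in D.$$
The value $\eta=0$ gives the *Minty-Browder monotone* operators. The operator $T$ is *h-monotone* if, for $x\ne y$, the vector $Tx-Ty$ is never a negative multiple of $x-y$. Equivalently, $I+tT$ is injective for every $t>0$, which means that the rays
$$\{(x+tTx,\,t)\mid t\ge0\}\subset\mathbb R^{n+1},\qquad x\in D, \tag{1}$$
are pairwise disjoint.

Kassay and Pintea [9] introduced h-monotonicity in order to study preimages and global injectivity beyond the Minty-Browder class. The intermediate η-monotone classes are due to Marian, Peter and Pintea [11]. Pintea and Trif [15] constructed members of these classes by perturbing gradients of convex functions linearly, in particular by means of complex structures.

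Minty-Browder monotone operators also have a precise measure theory. Their divergence is a measure, almost all their preimages have at most one point, and the volume of $(I+tT)(E)$ is a polynomial in $t$. See Alberti and Ambrosio [1] for the general theory and Colesanti and Hug [5] for the Steiner formula of convex functions. All this follows from Minty's Lipschitz parametrization of the graph [13], which is available for every $\eta>-1$. For h-monotone operators it is lost, and they may be nowhere differentiable. We ask whether the measure theory survives nevertheless.

Through (1), this becomes a question about Fubini's theorem. *If an open set is filled continuously by disjoint segments, must a measurable set which is negligible on every segment have volume zero?* A statement of this kind, without continuity, was used by Sudakov [16] in his work on the Monge problem, and it is false in $\mathbb R^3$. Larman [10] found a compact family of disjoint segments whose endpoints fill a set of positive volume. An example presented by Ambrosio, Kirchheim and Pratelli [2] gives a Borel family of disjoint segments and a set of full measure in a cube which meets each segment in one point and is covered by them. By Lusin's theorem, the direction of the segments is even continuous on compact subsets of nearly full measure. If the leaves may be curved, the answer is negative also for continuous foliations with analytic leaves, by Katok's example [12].

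The positive results known to us use additional structure. This may be a countably Lipschitz field of directions [3], the fact that the leaves are faces of a convex function [4], or the Lipschitz graph that describes a global fibration of $S^3$ by great circles or of $\mathbb R^3$ by skew lines [7, 8]. One can also integrate the Brouwer degree, as Fu and Gan [6] do for Kakeya maps. For general planar maps this method requires a Hölder exponent greater than $1/2$; see [14, 18].

In this paper we show that for operators in the plane, and hence for foliations of domains in $\mathbb R^3$, continuity alone is sufficient. The main results are Theorems 1.4 and 3.1. Their proof rests on one observation: an h-monotone image of a segment meets every line parallel to that segment in the natural order. This allows us to compute areas line by line, although the image curve need not be rectifiable. In $\mathbb R^3$ the computation amounts to sorting the leaves that meet a fixed line by the planes containing that line, as in Wolff's hairbrush argument [17]. Here the disjointness of the leaves makes the computation exact.

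### 1.1. Background and notation

Unless stated otherwise, $D$ is an open subset of $\mathbb R^2$. We put
$$T_s:=T+sI,\qquad F_t:=I+tT,\qquad J(x_1,x_2):=(-x_2,x_1).$$
Lebesgue measure in the appropriate dimension is denoted by $|\cdot|$. We write $E\Subset D$ if the closure of $E$ is a compact subset of $D$. Continuous images of Borel sets are Lebesgue measurable. The divergence is understood in the sense of distributions, and signed Radon measures are only required to be locally finite.

For a closed path $\Gamma$ and a point $z$ outside its trace, $\operatorname{ind}(\Gamma,z)$ is the winding number. If the trace has area zero and the winding number is integrable, we set
$$\mathcal A(\Gamma):=\int_{\mathbb R^2}\operatorname{ind}(\Gamma,z)\,dz .$$
For a polygonal path this equals $\frac12\oint\det(\Gamma,d\Gamma)$. Boundaries of squares are oriented counterclockwise, and $\mathbf n$ denotes the outer unit normal.

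Let $T$ be continuous and h-monotone, let $Q\subset D$ be a closed square, and let $s>0$. The maps $F_t$, $0\le t\le1/s$, form an isotopy of embeddings of $Q$. Hence $T_s=sF_{1/s}$ is an orientation-preserving embedding, and
$$\operatorname{ind}(T_s|_{\partial Q},z)=\mathbf 1_{T_s(Q)}(z)\quad\text{for }z\notin T_s(\partial Q). \tag{2}$$

**Example 1.1.** Let $g:\mathbb R\to\mathbb R$ be any continuous function and let $Tx=(x_1,g(x_1))$. The maps $F_t(x)=((1+t)x_1,\,x_2+tg(x_1))$ are injective, so $T$ is h-monotone. Thus h-monotonicity implies no modulus of continuity, no bound on the variation and no differentiability.

**Example 1.2.** Let $S$ be strictly monotone, that is, $\langle Sx-Sy,x-y\rangle>0$ for $x\ne y$. Then $T=JS$ is h-monotone, because $\langle Tx-Ty,J(x-y)\rangle>0$.

**Example 1.3.** The operators $A=pI+qJ$, which serve as perturbations in [15], are h-monotone whenever $q\neq0$. They satisfy
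$$|(I+tA)(E)|=\big((1+pt)^2+q^2t^2\big)|E|.$$
For $p<0$, the mean of $pI+qJ$ and $pI-qJ$ is not h-monotone. The class is therefore not convex, and the usual regularization of monotone operators by convolution is not available.

### 1.2. Contents of the paper

**Theorem 1.4.** *Let $D\subseteq\mathbb R^2$ be open and let $T:D\to\mathbb R^2$ be continuous and h-monotone. Then:*

1. *almost every point of $\mathbb R^2$ has at most one preimage under $T$;*
2. *$\operatorname{div}T$ is a signed Radon measure on $D$;*
3. *for every Borel set $E\Subset D$ and every $s\ge0$,*
$$|T_s(E)|=|T(E)|+s\,(\operatorname{div}T)(E)+s^2|E|. \tag{3}$$

**Remark 1.5.** For a planar Minty-Browder monotone operator, the values with more than one preimage form a countably 1-rectifiable set [1]. In Example 1.1 they form the graph of $g$, which can have Hausdorff dimension two. So the first assertion cannot be improved to a bound on the dimension.

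Formula (3) limits the extent to which an h-monotone operator can compress area.

**Theorem 1.6.** *Let $D$ and $T$ be as in Theorem 1.4.*

1. *The negative part of $\operatorname{div}T$ has a density $w\in L^2_{\rm loc}(D)$, and for every Borel set $E\subseteq D$,*
$$\int_E w^2\,dx\le4\,|T(E)|. \tag{4}$$
2. *There is a countable set $\Lambda\subset(0,\infty)$ with the following property. If $E\subseteq D$ is Borel and $|F_t(E)|=0$ for some $t\in(0,\infty)\setminus\Lambda$, then $E$, $T(E)$ and all the sets $F_r(E)$, $r>0$, have area zero.*

The next result is a quantitative statement about Nikodym sets. Its constant does not depend on the modulus of continuity of $T$.

**Theorem 1.7.** *Let $D$ and $T$ be as in Theorem 1.4. For a Borel set $W\subseteq\mathbb R^3$ and $x\in D$, put*
$$\theta_W(x):=\big|\{t\in[0,1]\mid (x+tTx,\,t)\in W\}\big|.$$
*Then*
$$\int_D\theta_W(x)^3\,dx\le12\,|W|. \tag{5}$$

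**Example 1.8.** Let $D$ be a disc and let $T=pI+qJ$ with $p<0$ and $q\ne0$. Inequality (4) reads $4p^2\le4(p^2+q^2)$, so its constant is optimal.

Next, fix $\theta\in(0,1)$ and take
$$p=-\frac1{1-\theta/2},\qquad W=\{(F_tx,t)\mid x\in D,\ 1-\theta\le t\le1\}.$$
Then $\theta_W\equiv\theta$, and $|W|\to p^2\theta^3|D|/12$ as $q\to0$. Letting $\theta\to0$, we see that neither the exponent $3$ nor the constant $12$ in (5) can be lowered.

These theorems are proved in Section 2. Section 3 treats foliations.

### 1.3. A class of operators with prescribed singular times

The exceptional set in Theorem 1.6 cannot be omitted, and it may be dense.

**Theorem 1.9.** *For every sequence $(t_k)_{k\ge1}$ of positive numbers there is a continuous h-monotone operator on $D=\mathbb R\times(-1,1)$ such that each $F_{t_k}$ maps some Borel set of positive area onto a set of area zero.*

*Proof.* Choose a smooth function $\lambda$ on $\mathbb R$ which equals $1/t_k$ on $[2k,2k+1]$ for every $k$. Let $L$ and $K$ be primitives of $\lambda$ and $|\lambda'|$, respectively, and put
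$$S_0x:=\big(K(x_1)-\lambda(x_1)x_2,\ L(x_1)\big).$$
The symmetric part of the Jacobian matrix of $S_0$ is $\operatorname{diag}\{|\lambda'|-\lambda'x_2,\,0\}$. It is positive semidefinite on the convex set $D$, so $S_0$ is Minty-Browder monotone.

Let $\phi$ be continuous and strictly increasing, with $\phi'=0$ almost everywhere. Put $\Phi x:=(\phi(x_1),\phi(x_2))$, which is the gradient of a strictly convex function. By Example 1.2, the operator $T:=J(\Phi+S_0)$ is h-monotone.

On the rectangle $[2k,2k+1]\times(-1,1)$ we have $S_0=t_k^{-1}J+\text{const}$, and hence
$$F_{t_k}=t_kJ\Phi+\text{const}.$$
The function $\phi$ maps $\{\phi'=0\}$ onto a set of length zero. Therefore $F_{t_k}$ maps the part of this rectangle where $\phi'(x_1)=0$ onto a set of area zero. $\square$

## 2. The proofs

We first consider a single curve. Let $f,g:[a,b]\to\mathbb R$ be continuous functions with the *order property*
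$$\sigma<\sigma'\ \text{ and }\ g(\sigma)=g(\sigma')\quad\Longrightarrow\quad f(\sigma)\le f(\sigma'). \tag{6}$$
For $s\ge0$ put
$$f_s(\sigma):=f(\sigma)+s\sigma,\qquad\gamma_s:=(f_s,g).$$
Let $\hat\gamma_s$ be the closed path which runs along $\gamma_s$ and returns along its chord. Denote by $\bar f$ and $\bar g$ the affine functions that agree with $f$ and $g$ at $a$ and $b$.

**Lemma 2.1.** *Under assumption* (6), *the area of $\gamma_s([a,b])$ does not depend on $s\ge0$.*

*Proof.* Fix $h$ such that $Z_h:=g^{-1}(h)$ is nonempty. The function $f_s$ is continuous and nondecreasing on this compact set. Hence $f_s(Z_h)$ is obtained from $[f_s(\min Z_h),f_s(\max Z_h)]$ by removing the pairwise disjoint intervals $(f_s(\alpha),f_s(\beta))$, where $(\alpha,\beta)$ runs over the bounded components of $\mathbb R\setminus Z_h$. Subtracting their lengths gives
$$|f_s(Z_h)|=|f(Z_h)|+s|Z_h|.$$
The sets $Z_h$ are pairwise disjoint, so $|Z_h|=0$ for all but countably many $h$. Since $f_s(Z_h)$ is the horizontal section of $\gamma_s([a,b])$ at height $h$, Fubini's theorem completes the proof. $\square$

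**Lemma 2.2.** *Assume* (6) *and $|\gamma_0([a,b])|=0$. Then, for every $s\ge0$, the number $\mathcal A(\hat\gamma_s)$ is defined and*
$$\mathcal A(\hat\gamma_s)=\mathcal A(\hat\gamma_0)-s\int_a^b(g-\bar g)\,d\sigma. \tag{7}$$

*Proof.* Fix $s$. Choose $m<\min g$ and $R>\max|f_0|+\max|f_s|$. For $r\in\{0,s\}$, let $\Gamma_r$ be the closed path
$$(-R,m)\to(-R,g(a))\to\gamma_r(a)\xrightarrow{\ \gamma_r\ }\gamma_r(b)\to(R,g(b))\to(R,m)\to(-R,m),$$
in which the unlabelled arrows are segments. Its trace has area zero by Lemma 2.1. Its winding number vanishes below the height $m$.

Fix a height $h>m$ different from $g(a)$ and $g(b)$. The path meets the horizontal line of height $h$ at the following points, in this order:

- the point $(-R,h)$, if $g(a)>h$;
- the points $(f_r(\sigma),h)$ with $\sigma\in Z_h$;
- the point $(R,h)$, if $g(b)>h$.

By (6), the abscissas of these points are nondecreasing along the path.

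Let $z$ be a point of this line which is not on $\Gamma_r$. If the path misses one of the two horizontal rays issuing from $z$, then $\operatorname{ind}(\Gamma_r,z)=0$. Otherwise, all visits to the left ray precede all visits to the right ray. Cut the path into three portions, at the last visit to the left ray and at the first visit to the right ray.

Let $\vartheta\in(\pi,2\pi)$ be the argument of $(-R,m)-z$. The first portion misses the right ray, so the argument of $\Gamma_r-z$ changes along it by $\pi-\vartheta$. The third portion misses the left ray, so the change along it is $\vartheta-2\pi$. The middle portion meets the line only at its endpoints. It contributes $-\pi$ if it lies above the line and $\pi$ if it lies below. Thus $\operatorname{ind}(\Gamma_r,z)$ equals $-1$ in the first case and $0$ in the second.

In other words, on this line the winding number is $-1$ exactly on the open intervals spanned by the excursions of $\Gamma_r$ above the line, and it is $0$ at all other points outside the trace. These intervals are pairwise disjoint. In particular, the winding number is integrable over the plane.

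The excursions correspond to the components of $\{g>h\}$ in $[a,b]$. A component with endpoints $\alpha<\beta$ spans the interval $(f_r(\alpha),f_r(\beta))$. Here $f_r(\alpha)$ must be replaced by $-R$ if the component contains $a$, and $f_r(\beta)$ by $R$ if it contains $b$. Let $\ell_r(h)$ be the sum of the lengths of these intervals. The components do not depend on $r$, and the series have nonnegative terms and finite sums. Subtracting them term by term, we get
$$\ell_s(h)-\ell_0(h)=s\Big(|\{g>h\}|+a\,\mathbf 1_{\{g(a)>h\}}-b\,\mathbf 1_{\{g(b)>h\}}\Big).$$
Since $\mathcal A(\Gamma_r)=-\int_m^\infty\ell_r(h)\,dh$, integration yields
$$\mathcal A(\Gamma_s)-\mathcal A(\Gamma_0)=-s\left(\int_a^bg\,d\sigma+a\,g(a)-b\,g(b)\right). \tag{8}$$

The pair $(\bar f,\bar g)$ also satisfies (6). Indeed, either $\bar g$ is injective, or $g(a)=g(b)$ and then $f(a)\le f(b)$. So (8) holds, with $\bar g$ in place of $g$, for the paths $\bar\Gamma_r$ built from this pair with the same $m$ and $R$. Finally,
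$$\operatorname{ind}(\hat\gamma_r,\cdot)=\operatorname{ind}(\Gamma_r,\cdot)-\operatorname{ind}(\bar\Gamma_r,\cdot)\quad\text{almost everywhere}.$$
Subtracting the two versions of (8) gives (7). $\square$

**Proof of Theorem 1.4.**

*Step 1. Images of segments.* Consider a compact segment in $D$. Conjugation by a rotation preserves h-monotonicity, areas and winding numbers. We may therefore suppose that the segment is $\{(\sigma,c)\mid a\le\sigma\le b\}$. Write $T(\sigma,c)=(f(\sigma),g(\sigma))$.

If (6) failed for some $\sigma<\sigma'$, then the increment of $T$ would be a negative multiple of $(\sigma'-\sigma,0)$. Hence (6) holds. Moreover,
$$T_s(\sigma,c)=\gamma_s(\sigma)+(0,sc),$$
so the image of the segment under $T_s$ is a translate of the curve in Lemmas 2.1 and 2.2.

*Step 2. A grid with negligible images.* Call a line $\ell$ *good* if $|(T+I)(\ell\cap D)|=0$. Since $T+I$ is injective, all but countably many lines of any given direction are good. By Lemma 2.1, a good line satisfies $|T_s(\ell\cap D)|=0$ for every $s\ge0$.

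We can thus translate the standard dyadic grid so that its lines of all generations are good. Let $G$ be the intersection of $D$ with the union of these lines. Then
$$|G|=0\quad\text{and}\quad|T_s(G)|=0\quad\text{for all }s\ge0. \tag{9}$$
By a *grid square* we mean a closed square of this grid which is contained in $D$.

*Step 3. Preimages.* We claim that (2) holds for $s=0$ as well. Let $z\notin T(\partial Q)$. There is a disc $B$ centered at $z$ such that, for all small $s>0$, the set $T_s(\partial Q)$ misses $B$ and
$$\operatorname{ind}(T_s|_{\partial Q},z')=\operatorname{ind}(T|_{\partial Q},z)\quad\text{for all }z'\in B. \tag{10}$$
If $z=Tx$ with $x\in Q$, take $z'=T_sx$. Then (2) shows that the winding number is $1$. If $z\notin T(Q)$, then $T|_{\partial Q}$ is null-homotopic in $\mathbb R^2\setminus\{z\}$, and the winding number is $0$. This proves the claim.

Suppose now that a point $z\notin T(G)$ has two distinct preimages. They lie in disjoint grid squares $Q$ and $Q'$. By the claim, (10) and (2), we have $z\in T_s(Q)\cap T_s(Q')$ for small $s>0$. This contradicts the injectivity of $T_s$. Together with (9), this proves assertion 1.

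It follows that
$$\mu_s(E):=|T_s(E)|$$
is countably additive on Borel sets for $s=0$, as it is for $s>0$. Each $\mu_s$ is therefore a Radon measure on $D$, and $\mu_s(G)=0$.

*Step 4. The formula for squares.* Let $Q$ be a grid square. Let $L:\partial Q\to\mathbb R^2$ be affine on each side and equal to $T$ at the vertices. For a side $e$, let $\hat\gamma_{e,s}$ be the path $T_s|_e$ closed by its chord. The four chords form the polygonal path $L+sI$. By (2), Step 3 and (9),
$$\mu_s(Q)=\mathcal A(T_s|_{\partial Q})=\mathcal A(L+sI)+\sum_e\mathcal A(\hat\gamma_{e,s}),\qquad s\ge0.$$

Rotate a side $e$ so that it is traversed in the direction $(1,0)$. Its outer normal is then $(0,-1)$, and Lemma 2.2 gives
$$\mathcal A(\hat\gamma_{e,s})=\mathcal A(\hat\gamma_{e,0})+s\int_e\langle T-L,\mathbf n\rangle .$$
For the polygonal path, integration by parts gives
$$\mathcal A(L+sI)=\frac12\oint_{\partial Q}\det(L+sx,\;dL+s\,dx)=\mathcal A(L)+s\int_{\partial Q}\langle L,\mathbf n\rangle+s^2|Q|.$$
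Adding these identities, we obtain
$$\mu_s(Q)=\mu_0(Q)+s\int_{\partial Q}\langle T,\mathbf n\rangle+s^2|Q|. \tag{11}$$

*Step 5. Borel sets and the divergence.* Define a signed Radon measure by
$$\delta(E):=\mu_1(E)-\mu_0(E)-|E|.$$
By (11) with $s=1$, we have $\delta(Q)=\int_{\partial Q}\langle T,\mathbf n\rangle$ for every grid square. Hence
$$\mu_s(E)=\mu_0(E)+s\,\delta(E)+s^2|E|$$
whenever $E$ is a grid square. Every open set $E\Subset D$ is a countable union of grid squares which overlap only inside $G$. So the identity extends to such open sets and, by regularity, to all Borel sets $E\Subset D$.

It remains to identify $\delta$. Let $\varphi\in C_c^\infty(D)$, and let $c_Q$ denote the center of $Q$. Summing over the grid squares of side $2^{-j}$, we have
$$\int\varphi\,d\delta=\lim_{j\to\infty}\sum_Q\varphi(c_Q)\int_{\partial Q}\langle T,\mathbf n\rangle .$$
Let $\mathbf e_1,\mathbf e_2$ be the standard basis. The common side $e$ of $Q$ and $Q+2^{-j}\mathbf e_i$ contributes
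$$\big(\varphi(c_Q)-\varphi(c_Q+2^{-j}\mathbf e_i)\big)\int_e\langle T,\mathbf e_i\rangle$$
to this sum. Since $T$ is continuous, the limit is $-\int\langle T,\nabla\varphi\rangle\,dx$. Thus $\delta=\operatorname{div}T$, which proves assertions 2 and 3. $\square$

**Proof of Theorem 1.6.** Let $\nu$ be the sum of Lebesgue measure on $D$, the measure $\mu_0$ and the total variation of $\operatorname{div}T$. Let $a$, $b$ and $c$ be Borel densities, with respect to $\nu$, of Lebesgue measure, $\operatorname{div}T$ and $\mu_0$, respectively. Then $a,c\ge0$ and $a+|b|+c=1$ hold $\nu$-almost everywhere. Put
$$p_x(t):=a(x)+b(x)t+c(x)t^2.$$
Since $F_t=tT_{1/t}$ for $t>0$, formula (3) becomes
$$|F_t(E)|=\int_Ep_x(t)\,d\nu(x),\qquad t\ge0. \tag{12}$$
Using this for rational $t$, we see that $p_x\ge0$ on $[0,\infty)$ for $\nu$-almost every $x$. By monotone convergence, (12) holds for all Borel sets $E\subseteq D$. The nonnegativity of $p_x$ also gives
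$$b\ge-2\sqrt{ac}\quad\nu\text{-almost everywhere}. \tag{13}$$

In particular, the negative part $b^-$ vanishes almost everywhere on $\{a=0\}$. So the negative part of $\operatorname{div}T$ has the density $w=b^-/a$ with respect to Lebesgue measure, and
$$\int_Ew^2\,dx=\int_{E\cap\{a>0\}}\frac{(b^-)^2}{a}\,d\nu\le4\int_Ec\,d\nu=4|T(E)|.$$

For the second assertion, note that a zero of $p_x$ in $(0,\infty)$ must be a double zero. As $p_x$ is not the zero polynomial, it has at most one such zero. Thus, after removal of one $\nu$-null set, the sets $\{x\mid p_x(t)=0\}$, $t>0$, are pairwise disjoint.

Let $\Lambda$ consist of those $t$ for which this set has positive $\nu$-measure. It is countable because $\nu$ is σ-finite. If $t>0$, $t\notin\Lambda$ and $|F_t(E)|=0$, then (12) gives $\nu(E)=0$. All the stated conclusions follow. $\square$

**Proof of Theorem 1.7.** We keep the notation of the preceding proof and put
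$$W_x:=\{t\in[0,1]\mid(F_tx,t)\in W\}.$$
The horizontal section of $W$ at height $t\in[0,1]$ contains $F_t(\{x\mid t\in W_x\})$. By (12) and Fubini's theorem,
$$|W|\ge\int_D\int_{W_x}p_x(t)\,dt\,d\nu(x). \tag{14}$$

Suppose that $a(x)>0$, and let $\kappa:=\sqrt{c(x)/a(x)}$. By (13), we have $p_x(t)\ge a(x)(1-\kappa t)^2$. Put $t_0:=1$ if $\kappa\le1$, and $t_0:=1/\kappa$ otherwise. In both cases $(1-\kappa t)^2\ge(t-t_0)^2$ on $[0,1]$.

Among sets of a given length, the integral of $(t-t_0)^2$ is smallest on the interval centered at $t_0$. Hence
$$\int_{W_x}p_x(t)\,dt\ge\frac{a(x)}{12}\,\theta_W(x)^3 .$$
This also holds when $a(x)=0$. Since $a\,d\nu=dx$, inequality (5) follows from (14). $\square$

## 3. Fubini's theorem via h-monotonicity

Let $\Omega\subseteq\mathbb R^N$ be open, where $N\ge3$, and put $k:=N-2$. A *continuous flat foliation of codimension two* is a partition of $\Omega$ into sets, called *leaves*, with two properties:

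- each leaf is a connected, relatively open subset of a $k$-dimensional affine subspace;
- the direction space $V(z)$ of the leaf through $z$ depends continuously on $z$.

For $N=3$ the leaves are open segments, rays or lines.

Each leaf is a whole component of the intersection of $\Omega$ with its affine hull. Indeed, if $z\in\Omega$ lies in the closure of a leaf, then by continuity the leaf through $z$ is relatively open in the same affine subspace. The two leaves therefore meet, and so they coincide.

Near a given point, choose orthonormal coordinates in $\mathbb R^2\times\mathbb R^k$ such that the point is $0$ and $V(0)=\{0\}\times\mathbb R^k$. For small $x\in\mathbb R^2$, the space $V(x,0)$ is the graph of a linear map $U(x):\mathbb R^k\to\mathbb R^2$ which depends continuously on $x$. For a sufficiently small open disc $D$ and open cube $B$, both centered at $0$, the map $U$ is bounded on $D$, and
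$$\Psi:D\times B\to\Omega,\qquad\Psi(x,\tau):=(x+U(x)\tau,\ \tau)$$
is well defined.

The *plaque* $\Psi(\{x\}\times B)$ lies in the leaf through $(x,0)$, and distinct points $x$ give distinct leaves. Hence $\Psi$ is injective. By invariance of domain, it is a homeomorphism onto an open set. We call $\Psi$ a *chart*.

**Theorem 3.1.** *Let $\Psi:D\times B\to\Omega$ be a chart of a continuous flat foliation of codimension two. Then there are a finite Borel measure $\nu$ on $D$ and a Borel family $(p_x)_{x\in D}$ of nonzero polynomials of degree at most two, nonnegative on $B$, such that*
$$\int_{\Psi(D\times B)}\varphi(z)\,dz=\int_D\int_B\varphi(\Psi(x,\tau))\,p_x(\tau)\,d\tau\,d\nu(x) \tag{15}$$
*for every Borel function $\varphi\ge0$. In particular, the conditional measures of the volume on the plaques are equivalent to $k$-dimensional Lebesgue measure.*

*Proof.* Put $\Psi_\tau(x):=x+U(x)\tau$ and $\lambda_\tau(E):=|\Psi_\tau(E)|$. Each $\Psi_\tau$ is a homeomorphism of $D$ onto a bounded open subset of the plane. So $\lambda_\tau$ is a finite Borel measure.

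For $\tau',\tau''\in B$, consider the continuous operator $T:=\Psi_{\tau''}\circ\Psi_{\tau'}^{-1}$ on $\Psi_{\tau'}(D)$. For $0\le r\le1$, the map
$$(1-r)I+rT=\Psi_{(1-r)\tau'+r\tau''}\circ\Psi_{\tau'}^{-1}$$
is injective. Thus $T$ is h-monotone. Let $E\Subset D$ be Borel and put $E':=\Psi_{\tau'}(E)$. Theorem 1.4 gives
$$\lambda_{(1-r)\tau'+r\tau''}(E)=(1-r)^2|E'|+r(1-r)(\operatorname{div}T)(E')+r^2|T(E')|.$$

So the function $\tau\mapsto\lambda_\tau(E)$ is a polynomial of degree at most two on every segment in $B$. Interpolation in each coordinate shows that it is a polynomial on $B$. Restriction to a generic segment shows that its total degree is at most two.

Choose interpolation nodes $\tau_1,\dots,\tau_M\in B$ for the space of polynomials of degree at most two, with Lagrange basis $q_1,\dots,q_M$. Then
$$\lambda_\tau=\sum_{i=1}^Mq_i(\tau)\,\lambda_{\tau_i},$$
first on relatively compact Borel sets and hence on all Borel subsets of $D$. Define
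$$\nu:=\sum_{i=1}^M\lambda_{\tau_i},\qquad p_x(\tau):=\sum_{i=1}^Mq_i(\tau)\,\frac{d\lambda_{\tau_i}}{d\nu}(x).$$
Then $d\lambda_\tau(x)=p_x(\tau)\,d\nu(x)$ for every $\tau\in B$.

Using a countable dense set of values of $\tau$, we find that $p_x\ge0$ on $B$ for $\nu$-almost every $x$. Also $\sum_ip_x(\tau_i)=1$ almost everywhere, so $p_x$ is nonzero. On the exceptional null set we put $p_x:=1$.

Finally, the classical Fubini theorem gives
$$\int_{\Psi(D\times B)}\varphi\,dz=\int_B\int_{\Psi_\tau(D)}\varphi(y,\tau)\,dy\,d\tau=\int_B\int_D\varphi(\Psi(x,\tau))\,d\lambda_\tau(x)\,d\tau,$$
which is (15). The last assertion holds because a nonzero polynomial vanishes only on a null set. $\square$

**Corollary 3.2.** *Let an open set $\Omega\subseteq\mathbb R^N$ carry a continuous flat foliation of codimension two. For a Borel set $W\subseteq\Omega$, the following are equivalent:*

1. *$|W|=0$;*
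2. *for almost every $z\in\Omega$, the leaf through $z$ meets $W$ in a set of $(N-2)$-dimensional measure zero.*

*In particular, a measurable set which meets each leaf in at most countably many points has volume zero.*

*Proof.* Cover $\Omega$ by countably many charts. For a Borel set $W$, let $W^*$ be the union of all plaques of these charts which meet $W$ in a set of positive $k$-dimensional measure. This is a Borel set. By (15), we have $|W|=0$ if and only if $|W^*|=0$. Condition 2 implies $|W^*|=0$, and hence condition 1.

Conversely, suppose that $|W|=0$. Then all the sets $W^*,W^{**},\dots$ are null. Any two plaques in a leaf are joined by a finite chain of plaques in which consecutive members overlap in nonempty relatively open sets. Therefore the union of these null sets contains every leaf that meets $W$ in positive measure. This proves condition 2.

The last statement follows by passing to a Borel subset of the same volume. $\square$

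**Remark 3.3.** Spherical and hyperbolic spaces have smooth local coordinates in which totally geodesic submanifolds are affine. So the conditional measures on plaques are equivalent to the leaf volume for every continuous totally geodesic foliation of codimension two in a manifold of constant curvature. The leaves need not be complete.

**Remark 3.4.** The dimension enters through (6). For an operator on $\mathbb R^n$, the same slicing of a face of a cube leads to h-monotone operators defined on closed subsets of $\mathbb R^{n-1}$. For $n=2$ these are nondecreasing functions, and the lengths of the gaps can be summed. For $n\ge3$ there is no such order. We do not know whether the volume of $(I+tT)(E)$ is a polynomial in $t$ for every continuous h-monotone operator in these dimensions, or whether continuous flat foliations of codimension at least three are absolutely continuous.
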